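\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}

\begin{document}
\title{Strong Converse Exponents for Secret Key-based Identification and Authentication\\ with Side Information at the Adversary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kittichokechai and Caire determined the region of identification, compression, leakage, and key rates that a discrete memoryless system can support against an adversary who sees the database and has side information. We study rates outside this region. For every source, we prove that the probability of correct, secret, and private operation decays exponentially, with a single-letter bound valid at every blocklength. We then obtain the exact exponent, allowing randomized decoders, when the legitimate measurement and the side information are conditionally independent given the enrolled data. No degradedness is assumed. The exponent is found in three cases: (i) in a neighborhood of the part of the region with positive key rate, if any two inputs of the measurement channel share an output; (ii) at all identification and key rates, if compression and leakage are unconstrained; and (iii) at all rate tuples, if the measurement is noiseless. We also give the corresponding results for the total variation distance to an ideal system.
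\end{abstract}

\section{Introduction}

Consider a database that holds one compressed record $M(w)$ for each of $K$ users. The record is computed, together with a key $S(w)$, from the user's source sequence $X^n(w)$. Later an unknown user $W$ presents a noisy measurement $Y^n$, and the system has to recover both $W$ and $S(W)$. An adversary reads the database and observes a sequence $Z^n$ correlated with $X^n(W)$. The key should be hidden from the adversary, and the information revealed about $X^n(W)$ should be limited.

Kittichokechai and Caire \cite[Theorem 1]{KC} showed that the identification, compression, leakage, and key rates $\R=(R_I,R_C,L,R_S)\in\mathbb{R}_+^4$ achievable with vanishing error are those satisfying
\begin{equation}\label{eq:R1}
\begin{aligned}
R_I&\le I(U;Y), & L&\ge I(X;V,Y)-I(X;Y|U)+I(X;Z|U),\\
R_C&\ge R_I+I(X;V|Y),\qquad & R_S&\le I(V;Y|U)-I(V;Z|U)
\end{aligned}
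\end{equation}
for some $P_{XYZ}P_{V|X}P_{U|V}$. We call this set $\mathcal{R}_1$. Their converse uses Fano's inequality, so it does not exclude a system with $\R\notin\mathcal{R}_1$ that works properly $99\%$ of the time. We measure how well such a system can work in two ways:
\begin{itemize}
\item[1)] by the largest probability of an event on which the decisions are correct and the secrecy and privacy requirements hold;
\item[2)] by the total variation distance between the system and the nearest ideal one.
\end{itemize}

\subsection*{Related Work}

The model of \cite{KC} joins secret key generation \cite{AC,CN} with identification \cite{Tuncel,IW}. Later work added noisy enrollment and strong secrecy, for one user \cite{Gunlu} and for many users without adversarial side information \cite{YY1,YY2}. These results concern vanishing error. Merhav \cite{Merhav} studied false-accept and false-reject exponents, which differ from the quantity considered here.

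Zhou, Tan, Yu, and Motani \cite{Zhou} proved an exponential strong converse for identification from a compressed database. Their model has no key or adversary, and their exponent is not shown to be tight. Tyagi and Watanabe \cite{TW} proved strong converses for key agreement and the wiretap channel. They combined the change of measure of Gu and Effros \cite{GE} with Oohama's idea of charging a divergence for violating a Markov chain \cite{Oohama}. This approach gave exact exponents for source coding with coded side information \cite{TakW} and for the Wyner--Ziv problem \cite{Wat}, neither of which involves secrecy. For wiretap channels, Cheng, Hirche, and Tomamichel \cite{CHT} recently found the exact strong converse exponent under a fidelity criterion. Their formula is regularized, that is, multi-letter. We know of no earlier exact single-letter exponent for key generation from a noisy source against general, non-degraded side information.

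\subsection*{Contribution and Organization}

Section \ref{sec:main} introduces a single-letter function $F(\R)$ whose zero set is $\mathcal{R}_1$. For every source, the probability in 1) is at most $2^{-nF(\R)/2}$, while it can be made to approach one in the interior of $\mathcal{R}_1$ (Theorem \ref{th:1}). This strengthens \cite[Theorem 1]{KC} to an exponential strong converse.

If $Y-X-Z$ is a Markov chain, the bound improves to $2^{-nF(\R)}$. With randomized decoders, $F(\R)$ is then the exact exponent whenever it is below a critical value, and also whenever compression and leakage are unconstrained (Theorem \ref{th:2}). For $Y=X$, a modified formula is exact at all rates (Theorem \ref{th:3}). An example shows that $F$ is not always exact, so some restriction in Theorem \ref{th:2} is necessary. Section \ref{sec:tv} treats criterion 2).

\textit{Notation}: Alphabets are finite and logarithms are to base $2$. We write $|t|^+=\max\{t,0\}$, $[N]=\{1,\dots,N\}$, $h$ for the binary entropy, and $\|p-q\|=\frac12\sum|p-q|$. Bold lower-case letters are sequences of length $n$. A single-letter PMF evaluated at sequences means its $n$-fold product. The infimum of the empty set is $\infty$.

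\section{Identification/Authentication Outside the Rate Region}\label{sec:main}

\subsection{Problem Formulation}

Fix $P_{XYZ}$ with $P_X>0$. The sequences $X^n(w)$, $w\in[K]$, are independent with law $P_X^n$. The user $W$ is uniform on $[K]$ and independent of the enrollment. We abbreviate $X^n=X^n(W)$ and $S=S(W)$. The pair $(Y^n,Z^n)$ is the output of the memoryless channel $P_{YZ|X}$ with input $X^n$. The database is $\bar M=(M(1),\dots,M(K))$, and the adversary's view is
\[O=(W,\bar M,Z^n).\]
Including $W$ in the view corresponds to measuring leakage user by user, as in \cite{KC}.

\begin{definition}
A code of length $n$ consists of stochastic encoders $f_w(m,s|\bx)$, $w\in[K]$, with outputs in $\Mc\times\Sc$ and independent randomness, and a stochastic decoder $g(\hat w,\hat s|\bar m,\by)$.
\end{definition}

The only difference from \cite{KC} is that the decoder may randomize. Our converse bounds therefore cover the codes of \cite{KC}.

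A requirement on the average key entropy loses its meaning when errors are frequent, since a long random key output on the error event inflates $H(S)$. We therefore impose the requirements on the event of success. Events may depend on additional randomness.

\begin{definition}\label{def:good}
An event $G$ with $\PP(G)>0$ is \emph{$(L,R_S)$-good} if $(\hat W,\hat S)=(W,S)$ on $G$ and, under the law conditioned on $G$,
\begin{equation}\label{eq:good}
H(S|O,G)\ge nR_S,\qquad D(P_{X^n|O,G}\|P_X^n|P_{O|G})\le nL .
\end{equation}
The \emph{strong converse exponent} $E^*(\R)$ is the infimum of all $E\ge0$ with the following property. For every $\delta>0$ and all large $n$, some code with
\begin{equation}\label{eq:sizes}
\log K\ge n(R_I-\delta),\qquad \log|\Mc|\le n(R_C+\delta)
\end{equation}
has an $(L+\delta,R_S-\delta)$-good event of probability at least $2^{-n(E+\delta)}$.
\end{definition}

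The divergence in \eqref{eq:good} equals $I(X^n;O)$ when $\PP(G)=1$. For codes that meet \cite[Definition 2]{KC} with bounded $\frac1n\log|\Sc|$, the event of correct decoding is good up to a vanishing loss in rates. Our constructions meet a stronger requirement.

\begin{definition}\label{def:pw}
The pair $(\R,E)$ is \emph{pointwise achievable} if, for every $\delta>0$ and all large $n$, there are a code with $K=\lceil2^{nR_I}\rceil$, $|\Mc|=\lceil2^{nR_C}\rceil+1$, $|\Sc|=\lceil2^{nR_S}\rceil$ and an event $G\subseteq\{(\hat W,\hat S)=(W,S)\}$ such that, for all $w,s,\bx$ and all possible $o$,
\[
\PP(G|W=w)\ge2^{-n(E+\delta)},\qquad \PP(s|o,G)\le\frac{1+\delta}{|\Sc|},\qquad \PP(\bx|o,G)\le2^{n(L+\delta)}P_X(\bx).
\]
\end{definition}

Pointwise achievability implies $E^*(\R)\le E$.

\subsection{Results}

Let $Q$ be a PMF of $(U,V,X,Y,Z)$ in which $U$ is a function of $V$. No other Markov condition is imposed. Single-letter information quantities are evaluated under $Q$. For $\alpha,\beta\ge0$ put
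\begin{gather*}
d_X=D(Q_X\|P_X),\quad d_Y=D(Q_{Y|VX}\|P_{Y|X}|Q_{VX}),\quad d_Z=D(Q_{Z|VX}\|P_{Z|X}|Q_{VX}),\\
\Delta=I(V;Y|U)-I(V;Z|U),\qquad r=|R_I-d_X-\alpha|^+ .
\end{gather*}
Define
\begin{equation}\label{eq:F}
F(\R)=\inf\,\{d_X+d_Y+d_Z+\alpha+\beta\},
\end{equation}
where the infimum is over all $(Q,\alpha,\beta)$ such that
\begin{align}
r&\le I(U;Y),\label{F1}\\
R_C&\ge r+I(V;X)-I(V;Y)-\alpha-\beta,\label{F2}\\
L&\ge d_X+\max\{I(X;Z),\ I(X;V,Z)-\Delta-\beta\},\label{F3}\\
R_S&\le\Delta+\beta.\label{F4}
\end{align}

\begin{lemma}\label{lem:F}
With $k=|\mathcal X||\mathcal Y||\mathcal Z|$, it suffices to take $|\mathcal U|\le k+7$ and $|\mathcal V|\le(k+7)(k+5)$. The infimum is attained when finite, $F$ is lower semicontinuous, and $F(\R)=0$ if and only if $\R\in\mathcal R_1$.
\end{lemma}

The proof is in Appendix \ref{app:F}.

\begin{theorem}\label{th:1}
The following hold for every source $P_{XYZ}$ and every $\R\in\mathbb R_+^4$.
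\begin{itemize}
\item[a)] For every $n$, every code with $\log K\ge nR_I$ and $\log|\Mc|\le nR_C$, and every $(L,R_S)$-good event $G$,
\[
\PP(G)\le2^{-nF(\R)/2},\qquad\text{and}\qquad \PP(G)\le2^{-nF(\R)}\ \text{ if }Y-X-Z .
\]
Hence $E^*\ge F/2$ in general, and $E^*\ge F$ if $Y-X-Z$.
\item[b)] $E^*(\R)=0$ if and only if $\R\in\mathcal R_1$.
\item[c)] If $\R$ is an interior point of $\mathcal R_1\subset\mathbb R^4$, Definition \ref{def:pw} can be met with $\PP(G|W=w)\ge1-\delta$ for all $w$.
\end{itemize}
\end{theorem}

To say where $F$ is exact, we use two parameters of the measurement channel. The first is the Dobrushin coefficient $\eta=\max_{x,x'}\|P_{Y|X=x}-P_{Y|X=x'}\|$. Thus $\eta<1$ means that any two inputs share a possible output. The second is the nondecreasing \emph{critical value}
\[
E_c(\rho)=\inf\big\{d_Y+\beta:\ I(V;Y|U)+\beta\ge\max\{\rho,I(V;X|U)\}\big\},
\]
where the infimum is over $Q$ and $\beta\ge0$.

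\begin{lemma}\label{lem:crit}
If $\eta<1$, then $E_c(\rho)>0$ for all $\rho>0$. If $P_{Y|X}$ has positive entries and $\kappa=\max_{x,x',y}P(y|x)/P(y|x')$, then $E_c(\rho)\ge c\rho$, where
\[
c=\sup_{s>0}\frac{s}{1+s}\big(1-(1+s)\kappa^s\eta\big)>0 .
\]
\end{lemma}

The proof is in Appendix \ref{app:crit}.

\begin{theorem}\label{th:2}
Suppose that $Y-X-Z$. Then
\[E^*(\R)=F(\R)\]
under either of the following conditions:
\begin{itemize}
\item[(i)] $F(\R)<E_c(R_S)$;
\item[(ii)] $R_C\ge\log|\mathcal X|$ and $L\ge\max_x\log(1/P_X(x))$.
\end{itemize}
In both cases $(\R,F(\R))$ is pointwise achievable. If $\eta<1$, condition (i) holds on a neighborhood in $\mathbb R_+^4$ of $\{\R\in\mathcal R_1:R_S>0\}$. Moreover, every $\R$ with $F(\R)<\infty$ satisfies
\begin{equation}\label{eq:shift}
E^*\big(R_I,\,R_C+F(\R),\,L+F(\R),\,R_S\big)\le F(\R)\le E^*(\R).
\end{equation}
\end{theorem}

\begin{theorem}\label{th:3}
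Suppose that $Y=X$, with $P_{Z|X}$ arbitrary. Then for every $\R\in\mathbb R_+^4$,
\[
E^*(\R)=F_0(\R)\triangleq\inf\Big\{d_X+D(Q_{Z|UX}\|P_{Z|X}|Q_{UX})+\alpha+|R_S-H(X|U,Z)|^+\Big\},
\]
where the infimum is over $Q_{UXZ}$ and $\alpha\ge0$ such that
\[
r\le\min\{I(U;X),\,R_C+\alpha\},\qquad L\ge d_X+I(X;U,Z).
\]
If $F_0(\R)$ is finite, $(\R,F_0(\R))$ is pointwise achievable.
\end{theorem}

\begin{remark}[Meaning of the terms]
The three divergences in \eqref{eq:F} pay for atypical behavior of the source and of the two channels. The term $\alpha$ pays for enrolling only a fraction $2^{-n\alpha}$ of the users. This shrinks both the codebook and the set of competing users, so $\alpha$ enters \eqref{F2} twice, once through $r$. The term $\beta$ pays for a guess from a list of size $2^{n\beta}$, as in channel coding above capacity \cite{DK}. The difference $I(V;X)-I(V;Y)$ for a non-Markov $Q$ also appears in \cite{Wat}.
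\end{remark}

\begin{remark}[The Markov condition]
The chain $Y-X-Z$ holds when the adversary uses its own sensor or observes a different session. It does not say which observation is better. Both $\mathcal R_1$ and $F$ depend only on $P_{XY}$ and $P_{XZ}$, so every region \eqref{eq:R1} is the region of a source with this property.
\end{remark}

\begin{remark}[Key generation]
For $Y-X-Z$, case (ii) with $R_I=0$ gives the exponent of one-way key generation \cite{AC} at every key rate:
\[
\min_Q\Big\{d_X+d_Y+d_Z+\big|R_S-I(V;Y|U)+I(V;Z|U)\big|^+\Big\}.
\]
\end{remark}

\subsection{Achievability}

All direct statements come from one construction. Write $d=D(Q_{YZ|VX}\|P_{YZ|X}|Q_{VX})$.

\begin{proposition}\label{prop}
Let $P_{XYZ}$ be arbitrary. Suppose that $Q$ and $a,b,\alpha,\beta\ge0$ satisfy $E\triangleq d_X+d+\alpha+\beta<\infty$ and
\begin{align}
r+a+b&\le I(V;Y)+\beta, & b&\le I(V;Y|U)+\beta,\label{A1}\\
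R_C+\alpha+a&\ge I(U;X), & R_C+\alpha+a+b&\ge I(V;X),\label{A2}\\
L&\ge d_X+I(X;U,Z), & L&\ge d_X+I(X;V,Z)+I(V;Z|U)-b,\label{A3}\\
R_S&\le b-I(V;Z|U).\label{A4}
\end{align}
Then $(\R,E)$ is pointwise achievable. If $E=0$ and all seven inequalities are strict, one can also have $\PP(G|W=w)\ge1-\delta$ for all $w$.
\end{proposition}

We use the layered codebook of \cite{KC} with a likelihood encoder \cite{Cuff,SCP} that may refuse enrollment. We need the following standard soft covering facts (cf.\ \cite{Cuff}), proved in Appendix \ref{app:soft}.

\begin{lemma}\label{lem:soft}
Draw $\bu(j)$, $j\in[B_1]$, independently from $Q_U^n$. Given these, draw $\bv(j,k)$, $k\in[B_2]$, independently from $Q^n_{V|U}(\cdot|\bu(j))$.
\begin{itemize}
\item[a)] If $\liminf\frac1n\log B_2>I(V;Z|U)$, then
\[\EE\Big\|\frac1{B_2}\sum_kQ^n_{Z|V}(\cdot|\bv(1,k))-Q^n_{Z|U}(\cdot|\bu(1))\Big\|\to0.\]
\item[b)] If $\liminf\frac1n\log B_1>I(U;X)$ and $\liminf\frac1n\log(B_1B_2)>I(V;X)$, then
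\[\EE\Big\|\frac1{B_1B_2}\sum_{j,k}Q^n_{X|V}(\cdot|\bv(j,k))-Q_X^n\Big\|\to0.\]
\end{itemize}
\end{lemma}

We apply the lemma through the following bound, valid for PMFs $p,q$ and $\tau>0$:
\begin{equation}\label{eq:tvratio}
p\{p>(1+\tau)q\}\le\frac{1+\tau}{\tau}\|p-q\| .
\end{equation}

\begin{IEEEproof}[Proof of Proposition \ref{prop}]
Replacing $(b,\alpha,\beta,L)$ by $(b+\epsilon,\alpha+\epsilon,\beta+2\epsilon,L+\epsilon)$ makes all the inequalities strict, and $\epsilon$ can be absorbed in $\delta$. So assume that each holds with a gap larger than $3\xi$, where $\xi>0$ is as small as we wish. Fix $\tau\in(0,1/3)$ and set
\[
N=\lceil2^{nR_C}\rceil,\quad N_1=\lceil2^{na}\rceil,\quad N_2=|\Sc|\lceil2^{n(b-R_S)}\rceil,\quad\Gamma=(1+\tau)2^{n\alpha}.
\]
We start with $2K$ users and remove half of them later.

1) \emph{Codebook generation:} Independently for each user $w$, draw $\bu_w(m,j)\sim Q_U^n$ for $(m,j)\in[N]\times[N_1]$. Then draw $\bv_w(m,j,k)\sim Q^n_{V|U}(\cdot|\bu_w(m,j))$ for $k\in[N_2]$. Identify $k$ with a pair $(s,s')$, where $s\in\Sc$. For $Q(\bx)>0$ let
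\[
\Lambda_w(\bx)=\frac1{NN_1N_2}\sum_{m,j,k}\frac{Q(\bx|\bv_w(m,j,k))}{Q(\bx)} .
\]

2) \emph{Enrollment:} Call $\bx$ eligible for $w$ if $P_X(\bx)\le2^{-n(d_X-\xi)}Q(\bx)$ and $\Lambda_w(\bx)\le\Gamma$. Given an eligible $\bx$, the encoder selects $(m,j,k)$ with probability
\[
\frac{Q(\bx|\bv_w(m,j,k))}{\Gamma NN_1N_2\,Q(\bx)},
\]
stores $m$, and outputs the key $s$. These probabilities sum to at most one. In all remaining cases it stores a symbol $\perp$ and outputs a fixed key. Summing over $\bx,j,k$ shows that, for every codebook,
\begin{equation}\label{eq:record}
\PP(M(w)=m)\le2^{-n(d_X+\alpha-\xi)}/N,\qquad m\in[N].
\end{equation}

3) \emph{Identification/Authentication:} The decoder lists all $(w,j,k)$ with $M(w)\ne\perp$ whose codewords $\bu=\bu_w(M(w),j)$ and $\bv=\bv_w(M(w),j,k)$ satisfy
\[
Q(\by|\bv)\ge2^{n(I(V;Y)-\xi)}Q(\by),\qquad Q(\by|\bv)\ge2^{n(I(V;Y|U)-\xi)}Q(\by|\bu).
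\]
It picks an entry uniformly at random and outputs its $(w,s)$. If the list is empty, the output is arbitrary.

\emph{An auxiliary law:} Fix $W=w$ and the codebooks. Under $\tilde P_w$, the triple $(m,j,k)$ is uniform, $(\bu,\bv)$ are its codewords, and $(\bx,\by,\bz)\sim Q^n_{XYZ|V}(\cdot|\bv)$. The other users' records are independent of these variables and have their true law. Let $c_n=1$ if $d_X+d=0$, and $c_n=2^{-n(d_X+d+\xi)}$ otherwise. Consider the events
\begin{align*}
\mathcal A_1&:\ \bx\text{ is eligible for }w,\\
\mathcal A_2&:\ P_{XYZ}(\bx,\by,\bz)\ge c_nQ(\bx)Q(\by,\bz|\bv,\bx),\\
\mathcal A_3&:\ \text{the list contains $(w,j,k)$ and has at most }\lceil2^{n\beta}\rceil\text{ entries},\\
\mathcal A_4&:\ \tilde P_w(\bx,\bz|m,j)\le\tfrac122^{nL}P_X(\bx)Q(\bz|\bu),\\
\mathcal A_5&:\ \tilde P_w(\bz|m,j,s)\le(1+\tau^2)Q(\bz|\bu).
\end{align*}
We show that each has $\tilde P_w$-probability tending to one, on average over the codebooks. Under this average, $(\bu,\bv,\bx,\by,\bz)$ is i.i.d.\ with law $Q$. The law of large numbers thus handles $\mathcal A_2$, the first eligibility condition, and the presence of $(w,j,k)$ in the list.

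\emph{Enrollment analysis:} Given the selected triple and $(\bu,\bv,\bx)$, the mean of $\Lambda_w(\bx)$ is at most
\[
\frac{Q(\bx|\bv)}{NN_1N_2\,Q(\bx)}+\frac{Q(\bx|\bu)}{NN_1\,Q(\bx)}+1 .
\]
If $\alpha>0$, this is $o(2^{n\alpha})$ with probability tending to one by \eqref{A2}, and Markov's inequality gives $\Lambda_w(\bx)\le\Gamma$ with probability tending to one. If $\alpha=0$, note that $\tilde P_w(\bx)=\Lambda_w(\bx)Q(\bx)$. The same conclusion then follows from \eqref{A2}, Lemma \ref{lem:soft}b) with $B_1=NN_1$, and \eqref{eq:tvratio}.

\emph{List analysis:} By Markov's inequality, another codeword with the same $(w,m,j)$ passes the second test with probability at most $2^{-n(I(V;Y|U)-\xi)}$. Every remaining codeword is independent of $\by$ and passes the first test with probability at most $2^{-n(I(V;Y)-\xi)}$. Since \eqref{eq:record} holds for every codebook, the expected number of false entries is at most
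\[
N_22^{-n(I(V;Y|U)-\xi)}+\big(1+2K\,2^{-n(d_X+\alpha-\xi)}\big)N_1N_22^{-n(I(V;Y)-\xi)} .
\]
This is $o(2^{n\beta})$ by \eqref{A1}. With probability tending to one there are fewer than $2^{n\beta}$ false entries, which gives $\mathcal A_3$.

\emph{Information leakage analysis:} We have $\tilde P_w(\bx,\bz|m,j)=N_2^{-1}\sum_{k'}Q(\bx,\bz|\bv_w(m,j,k'))$. Given the selected triple and $(\bu,\bv,\bx,\bz)$, its mean is at most $Q(\bx,\bz|\bu)+Q(\bx,\bz|\bv)/N_2$. In probability,
\begin{align*}
\frac1n\log\frac{Q(\bx,\bz|\bu)}{P_X(\bx)Q(\bz|\bu)}&\to d_X+I(X;U,Z),\\
\frac1n\log\frac{Q(\bx,\bz|\bv)}{P_X(\bx)Q(\bz|\bu)}&\to d_X+I(X;V,Z)+I(V;Z|U).
\end{align*}
So \eqref{A3} and Markov's inequality give $\mathcal A_4$.

\emph{Key leakage analysis:} The PMF $\tilde P_w(\cdot|m,j,s)$ of $\bz$ averages $Q^n_{Z|V}$ over $\lceil2^{n(b-R_S)}\rceil$ codewords. Thus \eqref{A4}, Lemma \ref{lem:soft}a), and \eqref{eq:tvratio} give $\mathcal A_5$.

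\emph{Construction of $G$:} Let $\mathcal A=\bigcap_i\mathcal A_i$. For large $n$, we can fix codebooks for which $\tilde P_w(\mathcal A)\ge1-\tau^2$ for at least $K$ users. Keep $K$ such users. Removing the others only deletes false entries, so the bound persists.

Fix a retained user $w$, and let $\mu$ be the restriction of $\tilde P_w$ to $\mathcal A$. Put $o'=(\bar m,j,\bz)$ and define the PMF $\sigma(o')=\tilde P_w(\bar m,j)Q(\bz|\bu_w(m,j))$. By $\mathcal A_5$ and $\mathcal A_4$,
\[
\mu(s,o')\le\frac{1+\tau^2}{|\Sc|}\sigma(o'),\qquad \mu(\bx,o')\le\tfrac122^{nL}P_X(\bx)\sigma(o').
\]
The numbers $(1+\tau^2)\sigma(o')-\mu(o')$ are nonnegative and sum to at most $2\tau^2$. Hence the set of $o'$ with $\mu(o')<(1-\tau)\sigma(o')$ has $\sigma$-mass, and therefore $\mu$-mass, at most $2\tau$. Deleting this set leaves a measure $\mu'$ of mass at least $1-3\tau$ with
\begin{equation}\label{eq:mu}
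\mu'(s|o')\le\frac{1+\tau^2}{(1-\tau)|\Sc|},\qquad\mu'(\bx|o')\le2^{nL}P_X(\bx).
\end{equation}

Now take an outcome $\omega=(\bar m,j,k,\bx,\by,\bz)\in\mathcal A$ with $\tilde P_w(\omega)>0$. By $\mathcal A_1$ and $\mathcal A_2$, its true probability is
\[
\PP(\omega|W=w)=\frac{P_{XYZ}(\bx,\by,\bz)}{\Gamma\,Q(\bx)Q(\by,\bz|\bv,\bx)}\,\tilde P_w(\omega)\ge\frac{c_n}{\Gamma}\tilde P_w(\omega).
\]
Given $\omega$, the decoder is correct with probability at least $1/\lceil2^{n\beta}\rceil$. Using an independent uniform variable, we can therefore choose a subevent $G$ of correct decoding with
\[
\PP(\omega,G|W=w)=\frac{c_n}{\Gamma\lceil2^{n\beta}\rceil}\,\mu'(\omega).
\]
The bounds \eqref{eq:mu} are preserved by averaging over $j$, so they give the last two conditions of Definition \ref{def:pw} for small $\tau$. Finally, $\PP(G|W=w)\ge(1-3\tau)c_n/(\Gamma\lceil2^{n\beta}\rceil)$. This is at least $2^{-n(E+2\xi)}$ for large $n$, and it equals $(1-3\tau)/(1+\tau)$ if $E=0$.
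\end{IEEEproof}

\begin{IEEEproof}[Direct parts of Theorems \ref{th:1}--\ref{th:3}]
Given $(Q,\alpha,\beta)$ satisfying \eqref{F1}--\eqref{F4}, set
\[
a=I(U;Y)-r,\qquad b=I(V;Y|U)+\beta,\qquad \zeta=|b-I(V;X|U)|^+ .
\]
Then \eqref{A1}, \eqref{A4}, and the right-hand inequalities in \eqref{A2} and \eqref{A3} hold. By the chain rule,
\begin{equation}\label{eq:chain}
I(V;X)=I(U;X)+I(V;X|U),\qquad I(X;V,Z)+I(V;Z|U)=I(X;U,Z)+I(V;X,Z|U).
\end{equation}
So the left-hand inequalities in \eqref{A2} and \eqref{A3} hold once $R_C$ and $L$ are increased by $\zeta$.

\emph{Theorem \ref{th:1}.} For $\R\in\mathcal R_1$, take $Q=P_{XYZ}P_{V|X}P_{U|V}$ from \eqref{eq:R1}, with $V$ replaced by $(U,V)$, and take $\alpha=\beta=0$. This choice is feasible (Appendix \ref{app:F}), and $d_X=d=\zeta=0$. Hence $E^*(\R)=0$. At an interior point, the inequalities \eqref{eq:R1} can be taken strict. Lowering $b$ slightly then makes \eqref{A1}--\eqref{A4} strict, which proves c).

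\emph{Theorem \ref{th:2}.} Take a minimizer of \eqref{eq:F} and replace $Q$ by $Q_{VX}Q_{Y|VX}Q_{Z|VX}$. This changes nothing in \eqref{eq:F}--\eqref{F4}. Since $P_{YZ|X}=P_{Y|X}P_{Z|X}$, it gives $d=d_Y+d_Z$, and thus $E=F(\R)$ in Proposition \ref{prop}. Next,
\[
I(V;Y|U)-I(V;X|U)\le I(V;Y|X,U)\le I(V;Y|X)\le d_Y .
\]
So $\zeta\le d_Y+\beta\le F(\R)$, which proves the left inequality in \eqref{eq:shift}.

Under (i) we have $\zeta=0$. Indeed, $b\ge R_S$ by \eqref{F4}, so $b\ge I(V;X|U)$ would imply $F(\R)\ge d_Y+\beta\ge E_c(R_S)$. Under (ii), $F(\R)\le R_I+R_S$ is finite, by taking $V$ constant. The two left-hand inequalities then hold without any increase, because $I(U;X)\le\log|\mathcal X|$ and $d_X+H(X)=\EE_Q[\log(1/P_X(X))]$.

For the neighborhood claim, we use the contraction inequality of \cite{Cohen}: if $V-X-Y$ and the channel is $P_{Y|X}$, then
\begin{equation}\label{eq:sdpi}
I(V;Y)\le\eta I(V;X).
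\end{equation}
Let $\R'\in\mathcal R_1$ have $R_S'>0$, and take its Markov law $Q$ as above. By \eqref{eq:chain} and \eqref{eq:sdpi},
\[
L'\ge I(X;U,Z)+I(V;X|U)-I(V;Y|U)\ge I(X;Z)+(1-\eta)R_S' .
\]
Suppose each coordinate of $\R$ is within $\epsilon\le(1-\eta)R'_S/2$ of $\R'$. Then $(Q,\epsilon,\epsilon)$ is feasible for $\R$, so $F(\R)\le2\epsilon$. Condition (i) follows once $2\epsilon<E_c(R_S'/2)$, and this threshold is positive by Lemma \ref{lem:crit}.

\emph{Theorem \ref{th:3}.} For a feasible $(Q_{UXZ},\alpha)$, take
\[
V=(U,X),\quad Y=X,\quad\beta=|R_S-H(X|U,Z)|^+,\quad a=I(U;X)-r,\quad b=H(X|U)+\beta .
\]
Then \eqref{A1} holds with equality, and \eqref{A2} follows from $r\le R_C+\alpha$. Since $b-I(V;Z|U)=H(X|U,Z)+\beta$, both \eqref{A3} and \eqref{A4} hold. The resulting $E$ is the objective in $F_0$.
\end{IEEEproof}

\subsection{Converse}

We condition on $G$, following \cite{GE,TW}, and choose auxiliary variables of the type used in \cite{KC}. The conditioned law is not memoryless, so each single-letterization step leaves a correction term. The main task is to show that the divergence pays for the corrections in all four constraints at once.

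\begin{IEEEproof}[Converse parts of Theorems \ref{th:1}--\ref{th:3}]
Take a code and an event as in Theorem \ref{th:1}a). Let $\hat Q=\PP(\cdot|G)$, $A=(W,\bar M)$, and $T=(A,S)$. All entropies below are under $\hat Q$.

\emph{Change of measure:} Define
\begin{gather*}
D_0=D(\hat Q_{TX^n}\|P_{TX^n}),\qquad D_{YZ}=D(\hat Q_{Y^nZ^n|TX^n}\|P^n_{YZ|X}|\hat Q_{TX^n}),\\
n\gamma=H(W|\bar M,Y^n),\qquad n\beta_0=H(S|A,Y^n),
\end{gather*}
and define $D_Y$ and $D_Z$ like $D_{YZ}$, with one output only. Since $(\hat W,\hat S)=(W,S)$ under $\hat Q$,
\begin{align*}
\log\frac1{\PP(G)}&\overset{(a)}{\ge} D_0+D_{YZ}+\EE_{\hat Q}\log\frac1{g(W,S|\bar M,Y^n)}\\
&\overset{(b)}{\ge} D_0+D_{YZ}+n\gamma+n\beta_0 .
\end{align*}
Here $(a)$ uses $\hat Q\le\PP/\PP(G)$ and the chain rule for divergence, and $(b)$ holds because cross-entropy is at least entropy.

If $Y-X-Z$, then $D_{YZ}=D_Y+D_Z+I(Y^n;Z^n|T,X^n)\ge D_Y+D_Z$. In general, data processing gives $D_{YZ}\ge(D_Y+D_Z)/2$. For Theorem \ref{th:1}a) it therefore suffices to prove
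\begin{equation}\label{eq:goal}
D_0+D_Y+D_Z+n\gamma+n\beta_0\ge nF(\R).
\end{equation}
Both \eqref{eq:goal} and \eqref{eq:good} depend only on the laws of $(T,X^n,Y^n)$ and $(T,X^n,Z^n)$. From now on we replace $\hat Q$ by the coupling of these laws under which
\begin{equation}\label{eq:coupling}
Y^n-(T,X^n)-Z^n .
\end{equation}

\emph{Auxiliary variables:} Let $J$ be uniform on $[n]$ and independent of everything else. Let $Q$ be the law of
\[
U=(J,A,Y_{J+1}^n,Z^{J-1}),\qquad V=(U,S),\qquad(X,Y,Z)=(X_J,Y_J,Z_J).
\]
Csisz\'ar's sum identity \cite{CK}, which holds for any joint law, gives
\begin{equation}\label{eq:sum}
\begin{aligned}
H(Y^n|A)-H(Z^n|A)&=n[H(Y|U)-H(Z|U)],\\
H(Y^n|T)-H(Z^n|T)&=n[H(Y|V)-H(Z|V)].
\end{aligned}
\end{equation}
Put $n\theta_Y=nH(Y|V,X)-H(Y^n|T,X^n)$, and define $\theta_Z$ in the same way. By \eqref{eq:coupling},
\[
H(Y^n|T,X^n)=\sum_iH(Y_i|T,X^n,Y_{i+1}^n,Z^{i-1})\le nH(Y|V,X).
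\]
So $\theta_Y\ge0$. Expanding in the opposite order gives $\theta_Z\ge0$. Since the true channels are memoryless, $D_Y=n(d_Y+\theta_Y)$ and $D_Z=n(d_Z+\theta_Z)$. Set
\[
\theta=\theta_Y+\theta_Z,\qquad\alpha=D_0/n-d_X+\gamma,\qquad\beta=\beta_0+\theta .
\]
The left side of \eqref{eq:goal} is then exactly $n(d_X+d_Y+d_Z+\alpha+\beta)$. It remains to show that $\alpha\ge0$ and that \eqref{F1}--\eqref{F4} hold.

\emph{Two entropy bounds:} Let $C$ consist of $W$ and the records of the users other than $W$. Under the true law, $X^n$ is independent of $C$ and has law $P_X^n$. Hence
\[
D_0\ge D(\hat Q_{X^n|C}\|P_X^n|\hat Q_C)=nd_X+nH(X)-H(X^n|C).
\]
As $H(X^n|C)\le nH(X)$, we get $\alpha\ge0$. Since $A$ is equivalent to $(C,M(W))$ and $\log|\Mc|\le nR_C$, we also get
\begin{equation}\label{eq:XA}
H(X^n|A)\ge H(X^n|C)-nR_C\ge n[H(X)-\alpha-R_C].
\end{equation}
The second bound is
\begin{align}
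H(X^n|T)-H(Y^n|T)&=H(X^n,Z^n|T,Y^n)-H(Y^n,Z^n|T,X^n)\nonumber\\
&\overset{(c)}{\le}n[H(X,Z|V,Y)-H(Y|V,X)-H(Z|V,X)+\theta]\nonumber\\
&\overset{(d)}{\le}n[H(X|V)-H(Y|V)+\theta].\label{eq:XY}
\end{align}
In $(c)$, the first term is expanded as $\sum_iH(X_i,Z_i|T,Y^n,X^{i-1},Z^{i-1})$ and $(X^{i-1},Y^{i-1})$ is dropped from the conditioning. The second term splits by \eqref{eq:coupling}. Step $(d)$ uses $H(Y,Z|V,X)\le H(Y|V,X)+H(Z|V,X)$.

\emph{Identification rate:} Under the true law, $W$ is uniform and independent of $\bar M$. So $D_0\ge\log K-H(W|\bar M)$, and
\[
n(R_I-d_X-\alpha)\le\log K-D_0-n\gamma\le I(W;Y^n|\bar M)\le I(A;Y^n).
\]
The right side is nonnegative, so
\begin{equation}\label{eq:r}
nr\le nH(Y)-H(Y^n|A)\le nI(U;Y).
\end{equation}
The last step uses $H(Y^n|A)=\sum_iH(Y_i|A,Y_{i+1}^n)\ge nH(Y|U)$. This proves \eqref{F1}.

\emph{Compression rate:} We have $H(S|A)=n\beta_0+H(Y^n|A)-H(Y^n|T)$. By \eqref{eq:XY} and \eqref{eq:r},
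\[
H(X^n|A)\le H(X^n|T)+H(S|A)\le n[H(X|V)-H(Y|V)+H(Y)-r+\beta].
\]
Together with \eqref{eq:XA}, this proves \eqref{F2}.

\emph{Key rate:} By \eqref{eq:good} and \eqref{eq:sum},
\begin{equation}\label{eq:key}
nR_S\le H(S|A,Z^n)=n\beta_0+I(S;Y^n|A)-I(S;Z^n|A)=n(\beta_0+\Delta).
\end{equation}
As $\theta\ge0$, this proves \eqref{F4}.

\emph{Information leakage:} The second condition in \eqref{eq:good} reads
\begin{equation}\label{eq:leak}
nL\ge nd_X+nH(X)-H(X^n|A,Z^n).
\end{equation}
The bound $H(X^n|A,Z^n)\le nH(X|Z)$ gives the first term in \eqref{F3}. By \eqref{eq:XY}, \eqref{eq:sum}, and $\theta_Z\ge0$,
\begin{align*}
H(X^n|T,Z^n)&=[H(X^n|T)-H(Y^n|T)]+[H(Y^n|T)-H(Z^n|T)]+H(Z^n|T,X^n)\\
&\le n[H(X|V,Z)+\theta].
\end{align*}
Adding $H(S|A,Z^n)$ from \eqref{eq:key} yields $H(X^n|A,Z^n)\le n[H(X|V,Z)+\Delta+\beta]$. This gives the second term in \eqref{F3}.

We have proved \eqref{eq:goal}, and with it the finite-length bounds in Theorem \ref{th:1}a). Apply them to $(|R_I-\delta|^+,R_C+\delta,L+\delta,|R_S-\delta|^+)$ and let $\delta\to0$. Lower semicontinuity gives the stated bounds on $E^*$. With Lemma \ref{lem:F}, this completes Theorems \ref{th:1} and \ref{th:2}.

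\emph{The case $Y=X$:} Here $Y-X-Z$ holds, and $Y^n=X^n$ under $\hat Q$. Equations \eqref{eq:XA} and \eqref{eq:r} give $r\le\min\{I(U;X),R_C+\alpha\}$. Also,
\[
H(Z^n|A,X^n)=\sum_iH(Z_i|A,X^n,Z^{i-1})\le nH(Z|U,X).
\]
Adding the first line of \eqref{eq:sum} gives $H(X^n|A,Z^n)\le nH(X|U,Z)$. Hence $L\ge d_X+I(X;U,Z)$ by \eqref{eq:leak}, and
\[
nR_S\le H(X^n|A,Z^n)+H(S|A,X^n)\le n[H(X|U,Z)+\beta_0].
\]
By convexity, $D(Q_{Z|UX}\|P_{Z|X}|Q_{UX})\le d_Z$. Therefore $\PP(G)\le2^{-nF_0(\R)}$. Since $F_0$ is lower semicontinuous (Appendix \ref{app:F}), Theorem \ref{th:3} follows.
\end{IEEEproof}

\subsection{Binary Examples}

Let $X=Y$ be a uniform bit, so that $d_X=1-H(X)$.

\begin{itemize}
\item[1)] Let $Z$ be $X$ erased with probability $p\in(0,1)$, and let $R_I=0$. With $D(q\|p)$ denoting binary divergence,
\[
E^*(\R)=\min_{q\in[0,1]:\ q\ge1-L}\big\{D(q\|p)+|R_S-q|^+\big\}.
\]
To see this from Theorem \ref{th:3}, let $q$ be the erasure probability under $Q$. Then $H(X|U,Z)\le q$, the channel divergence is at least $D(q\|p)$, and $d_X+I(X;U,Z)=1-H(X|U,Z)$. A constant $U$, a uniform $X$, and an erasure channel with parameter $q$ attain these bounds.

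\item[2)] Let $Z=X$ and $\R=(\rho,0,1,\rho)$ with $0<\rho\le1$. The choice $U=V=X$ uniform, $\alpha=0$, $\beta=\rho$ shows that $F(\R)\le\rho$. In Theorem \ref{th:3}, the constraint $r\le\alpha$ forces $d_X+\alpha\ge\rho/2$, with equality for $U=X$ uniform and $\alpha=\rho/2$. Hence $E^*(\R)=3\rho/2>F(\R)$. The chain $Y-X-Z$ alone therefore does not imply $E^*=F$.
\end{itemize}

\section{Distance to an Ideal Identification/Authentication System}\label{sec:tv}

\subsection{Problem Formulation}

We now use a criterion that involves no conditioning. As in \cite{CHT}, the adversary's marginal in the ideal system is unrestricted.

\begin{definition}
A PMF $\Pi$ of $(X^n,S,O,\hat W,\hat S)$ is \emph{$L$-ideal} if $(\hat W,\hat S)=(W,S)$, the key is uniform on $\Sc$ and independent of $O$, and $\Pi(\bx|o)\le2^{nL}P_X(\bx)$ for all $\bx,o$. For a code with induced law $P$, let
\[\Omega_L=1-\min_{\Pi\ L\text{-ideal}}\|P-\Pi\|.\]
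Let $E_{\rm TV}(\R)$ be the infimum of all $E\ge0$ such that, for every $\delta>0$ and all large $n$, some code satisfies \eqref{eq:sizes}, $\log|\Sc|\ge n(R_S-\delta)$, and $\Omega_{L+\delta}\ge2^{-n(E+\delta)}$.
\end{definition}

We also consider the three separate failure measures
\[
\varepsilon_1=\PP\big((\hat W,\hat S)\ne(W,S)\big),\quad
\varepsilon_2=\|P_{SO}-\mathrm{Unif}_{\Sc}\times P_O\|,\quad
\varepsilon_3=\PP\Big(\log\frac{P(X^n|O)}{P_X(X^n)}>nL\Big).
\]

\subsection{Result}

Write $\R^t=(R_I,R_C,L+t,|R_S-t|^+)$. For $\Phi\in\{F/2,F,F_0\}$ let
\[t_\Phi(\R)=\min\{t\ge0:\Phi(\R^t)\le t\}.\]
The minimum exists because $\Phi$ is lower semicontinuous and $\Phi(\R^t)\le R_I$ for large $t$.

\begin{theorem}\label{th:4}
\begin{itemize}
\item[a)] For every source, $E_{\rm TV}(\R)\ge t_{F/2}(\R)$, and this is positive if $\R\notin\mathcal R_1$. Every sequence of codes with $\log K\ge nR_I$, $\log|\Mc|\le nR_C$, and $\log|\Sc|\ge nR_S$ satisfies
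\[\varepsilon_1+\varepsilon_2+\varepsilon_3\ge1-2^{-n(t_{F/2}(\R)-o(1))}.\]
\item[b)] If $Y-X-Z$, then $E_{\rm TV}(\R)\ge t_F(\R)$. Equality holds if $\R^{t_F(\R)}$ satisfies (i) or (ii) of Theorem \ref{th:2}.
\item[c)] If $Y=X$, then $E_{\rm TV}(\R)=t_{F_0}(\R)$ for all $\R$.
\end{itemize}
\end{theorem}

\begin{IEEEproof}
We first show how to complete a measure to an ideal law. Suppose that a measure $\mu\le P$ is supported on correct decisions and that, for some PMF $\sigma$,
\begin{equation}\label{eq:dom}
\mu(s,o)\le\sigma(o)/|\Sc|,\qquad\mu(\bx,o)\le2^{nL}P_X(\bx)\sigma(o).
\end{equation}
Define $\Pi(\bx,s,o)=\mu(\bx,s,o)+P_X(\bx)[\sigma(o)/|\Sc|-\mu(s,o)]$, with correct decisions. Then $\Pi(s,o)=\sigma(o)/|\Sc|$ and $\Pi(\bx|o)\le(2^{nL}+1)P_X(\bx)$. So $\Pi$ is $(L+1/n)$-ideal. Since $\mu\le\min(P,\Pi)$, the overlap $\Omega_{L+1/n}$ is at least the mass of $\mu$.

\textbf{Achievability}: Let $t$ be the claimed value in b) or c). By Theorem \ref{th:2} or \ref{th:3}, $(\R^t,t)$ is pointwise achievable. Take such a code with $\delta\le1$, and add unused symbols so that $|\Sc|=\lceil2^{nR_S}\rceil$. The measure $\mu=2^{-n(t+\delta)-2}\,\PP(\cdot|G)$ is at most $P$ and satisfies \eqref{eq:dom} with $\sigma=P_{O|G}$. Hence $E_{\rm TV}(\R)\le t$.

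\textbf{Converse}: Take a code with the sizes stated in a), and suppose $\Omega_L=2^{-nt}>0$ is attained by $\Pi$. There is an event $G$ of probability $2^{-nt}$ whose conditional law is $\hat Q=2^{nt}\min(P,\Pi)$. Decisions are correct under $\hat Q$, and $D(\hat Q\|\Pi)\le nt$. By data processing and the chain rule,
\begin{align*}
\log|\Sc|-H_{\hat Q}(S|O)&=D(\hat Q_{S|O}\|\Pi_{S|O}|\hat Q_O)\le nt,\\
D(\hat Q_{X^n|O}\|P_X^n|\hat Q_O)&\le D(\hat Q_{X^n|O}\|\Pi_{X^n|O}|\hat Q_O)+nL\le n(L+t).
\end{align*}
Thus $G$ is $(L+t,|R_S-t|^+)$-good. The finite-length bounds of Section \ref{sec:main} give $\Phi(\R^t)\le t$ for the relevant $\Phi$, so $\Omega_L\le2^{-nt_\Phi(\R)}$. The function $t_\Phi$ inherits lower semicontinuity from $\Phi$, which yields all three lower bounds on $E_{\rm TV}$. Also, $t_{F/2}(\R)=0$ implies $F(\R)=0$, that is, $\R\in\mathcal R_1$.

For the last claim in a), remove from $P$ the two events defining $\varepsilon_1$ and $\varepsilon_3$, and multiply by $\min\{1,P(o)/(|\Sc|P(s,o))\}$. The result has mass at least $1-\varepsilon_1-\varepsilon_2-\varepsilon_3$ and satisfies \eqref{eq:dom} with $\sigma=P_O$. This mass is therefore at most $\Omega_{L+1/n}\le2^{-n(t_{F/2}(\R)-o(1))}$.
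\end{IEEEproof}

\section{Conclusion}

The region of Kittichokechai and Caire is the zero set of a single-letter exponent, and outside it the probability of proper operation decays exponentially for every discrete memoryless source. For conditionally independent observations and randomized decoders, we determined the exponent below a critical value, without compression and leakage constraints, and for noiseless measurements. Two cases remain open. For correlated observation noises, we have only the bounds of Theorem \ref{th:1} and Proposition \ref{prop}. For noisy measurements with active compression or leakage constraints, we have only \eqref{eq:shift} at and above the critical value.

\appendices

\section{Proof of Lemma \ref{lem:F}}\label{app:F}

The quantities in \eqref{eq:F}--\eqref{F4} are determined by $Q_{XYZ}$, by $H(Y|U)$ and $H(Z|U)$, and by the five entropies
\[H(X|V),\quad H(Y|V),\quad H(Z|V),\quad H(X,Y|V),\quad H(X,Z|V).\]
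For example, $d_Y=\EE_Q[-\log P(Y|X)]-H(X,Y|V)+H(X|V)$. Since $U$ is a function of $V$, these $k+6$ real parameters are averages over $u$ of functions of $Q_{VXYZ|U=u}$. By Carath\'eodory's theorem, reweighting at most $k+7$ values of $u$ preserves them. For each retained $u$, reweighting at most $k+5$ values of $v$ preserves $Q_{XYZ|U=u}$ and the five entropies given $U=u$. We may therefore take $\mathcal V=[k+7]\times[k+5]$, with $U$ the first coordinate.

The objective is finite exactly when $Q$ vanishes wherever $P(y|x)P(z|x)=0$. Such $Q$ form a compact set, on which all the quantities are continuous. The parameters $\alpha$ and $\beta$ are bounded by the objective. So any sequence of feasible points with bounded objective and convergent rates has a subsequence converging to a point feasible for the limiting rates. This proves attainment and lower semicontinuity. The same argument applies to $F_0$, preserving $Q_{XZ}$, $H(X|U)$, $H(Z|U)$, and $H(X,Z|U)$.

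The objective is zero exactly when $\alpha=\beta=0$, $Q_{VXY}=Q_{V|X}P_{XY}$, and $Q_{VXZ}=Q_{V|X}P_{XZ}$. In that case $r=R_I$, $I(V;X)-I(V;Y)=I(X;V|Y)$, and
\[
I(X;V,Z)-\Delta=I(X;V,Y)-I(X;Y|U)+I(X;Z|U).
\]
By \eqref{eq:chain} and data processing, this quantity is at least $I(X;U,Z)\ge I(X;Z)$. So \eqref{F1}--\eqref{F4} reduce to \eqref{eq:R1}. Conversely, replacing $V$ by $(U,V)$ in \eqref{eq:R1} changes no term and makes $U$ a function of $V$. Hence $F(\R)=0$ if and only if $\R\in\mathcal R_1$.

\section{Proof of Lemma \ref{lem:crit}}\label{app:crit}

Let $(Q,\beta)$ be feasible for $E_c(\rho)$. Put $b=I(V;Y|U)+\beta\ge\rho$ and $\vartheta=d_Y+\beta$. Let $Q^\circ=Q_{UVX}P_{Y|X}$ and $I^\circ=I_{Q^\circ}(V;Y|U)$. Applying \eqref{eq:sdpi} for each $u$ gives $I^\circ\le\eta I(V;X|U)\le\eta b$.

Suppose $\vartheta\le1/4$. Pinsker's inequality gives $\|Q_{VY}-Q^\circ_{VY}\|\le\sqrt\vartheta$. By maximal coupling and Fano's inequality, two PMFs on $\mathcal Y$ at distance $t$ have entropies within $\phi(t)=t\log|\mathcal Y|+h(t)$. The function $\phi$ is concave, and increasing on $[0,1/2]$. Hence each of $H(Y|U)$ and $H(Y|V)$ changes by at most $\phi(\sqrt\vartheta)$ between $Q$ and $Q^\circ$. It follows that
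\[
(1-\eta)\rho\le(1-\eta)b\le\vartheta+2\phi(\sqrt\vartheta).
\]
This bounds $\vartheta$ away from zero when $\eta<1$ and $\rho>0$.

Now let $P_{Y|X}$ be positive, so that $\eta<1$, and put $\lambda=Q^\circ(Y|V)/Q^\circ(Y|U)\in(0,\kappa]$. For $s>0$,
\[
I(V;Y|U)\le\EE_Q\log\frac{Q(Y|V)}{Q^\circ(Y|U)}\le d_Y+\EE_Q\log\lambda\le\Big(1+\frac1s\Big)d_Y+\frac1s\log\EE_{Q^\circ}\lambda^s .
\]
The last step uses the variational inequality $\EE_Qf\le D(Q\|Q^\circ)+\log\EE_{Q^\circ}2^f$. On $(0,\kappa]$,
\[
\lambda^{1+s}-1-(1+s)(\lambda-1)\le s(1+s)\kappa^s(\lambda\ln\lambda-\lambda+1),
\]
because both sides vanish to first order at $1$ and their second derivatives are ordered. Average this under $Q_VQ^\circ_{Y|U}$, where $\lambda$ has mean one. We obtain $\EE_{Q^\circ}\lambda^s\le1+s(1+s)\kappa^sI^\circ\ln2$. Therefore
\[b\le(1+1/s)\vartheta+(1+s)\kappa^s\eta\,b .\]
Rearranging and optimizing over $s$ gives $\vartheta\ge cb\ge c\rho$. Taking $s$ small shows that $c>0$.

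\section{Proof of Lemma \ref{lem:soft}}\label{app:soft}

For b), fix a small $\xi>0$ and put $g_U=2^{n(I(U;X)+\xi)}$ and $g_V=2^{n(I(V;X)+\xi)}$. For $Q(\bx)>0$, let $\Lambda(\bx)$ be the average of the ratios $Q(\bx|\bv(j,k))/Q(\bx)$, so that $\EE\Lambda(\bx)=1$. Write $\Lambda=\Lambda'+\Lambda''$, where $\Lambda'$ keeps the terms with $Q(\bx|\bu(j))\le g_UQ(\bx)$ and $Q(\bx|\bv(j,k))\le g_VQ(\bx)$.

Each truncated ratio has second moment at most $g_V$. The product of two distinct truncated ratios with the same $j$ has mean at most $g_U$, as one sees by conditioning on $\bu(j)$. Ratios with different $j$ are independent. Hence
\[
\EE|\Lambda(\bx)-1|\le\sqrt{\operatorname{Var}\Lambda'(\bx)}+2\EE\Lambda''(\bx)\le\sqrt{\frac{g_V}{B_1B_2}+\frac{g_U}{B_1}}+2\EE\Lambda''(\bx).
\]
The square root tends to zero. The sum $\sum_\bx Q(\bx)\EE\Lambda''(\bx)$ is the probability under $Q^n_{UVX}$ that one of the two thresholds is exceeded, and it tends to zero by the law of large numbers. This proves b).

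For a), condition on $\bu(1)$ and truncate $Q(\bz|\bv(1,k))/Q(\bz|\bu(1))$ at $2^{n(I(V;Z|U)+\xi)}$. The terms are conditionally independent, so the truncated average has variance at most $2^{n(I(V;Z|U)+\xi)}/B_2\to0$. The remainder tends to zero in mean as before.

\begin{thebibliography}{99}
\bibitem{KC} K. Kittichokechai and G. Caire, ``Secret key-based identification and authentication with a privacy constraint,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, no. 11, 2016. arXiv:1508.01295.
\bibitem{AC} R. Ahlswede and I. Csisz\'ar, ``Common randomness in information theory and cryptography, Part I: Secret sharing,'' \emph{IEEE Trans. Inf. Theory}, vol. 39, no. 4, 1993.
\bibitem{CN} I. Csisz\'ar and P. Narayan, ``Common randomness and secret key generation with a helper,'' \emph{IEEE Trans. Inf. Theory}, vol. 46, no. 2, 2000.
\bibitem{Tuncel} E. Tuncel, ``Capacity/storage tradeoff in high-dimensional identification systems,'' \emph{IEEE Trans. Inf. Theory}, vol. 55, no. 5, 2009.
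\bibitem{IW} T. Ignatenko and F. M. J. Willems, ``Fundamental limits for privacy-preserving biometric identification systems that support authentication,'' \emph{IEEE Trans. Inf. Theory}, vol. 61, no. 10, 2015.
\bibitem{Gunlu} O. G\"unl\"u, K. Kittichokechai, R. F. Schaefer, and G. Caire, ``Controllable identifier measurements for private authentication with secret keys,'' \emph{IEEE Trans. Inf. Forensics Security}, vol. 13, no. 8, 2018.
\bibitem{YY1} V. Yachongka and H. Yagi, ``Identification, secrecy, template, and privacy-leakage of biometric identification system under noisy enrollment,'' arXiv:1902.01663, 2019.
\bibitem{YY2} V. Yachongka and H. Yagi, ``Fundamental limits of biometric identification systems with strong secrecy,'' arXiv:2002.05100, 2020.
\bibitem{Merhav} N. Merhav, ``Ensemble performance of biometric authentication systems based on secret key generation,'' arXiv:1707.09108, 2017.
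\bibitem{Zhou} L. Zhou, V. Y. F. Tan, L. Yu, and M. Motani, ``Exponential strong converse for content identification with lossy recovery,'' arXiv:1702.06649, 2017.
\bibitem{TW} H. Tyagi and S. Watanabe, ``Strong converse using change of measure arguments,'' arXiv:1805.04625, 2018.
\bibitem{GE} W. Gu and M. Effros, ``A strong converse for a collection of network source coding problems,'' in \emph{Proc. IEEE ISIT}, 2009.
\bibitem{Oohama} Y. Oohama, ``Exponent function for source coding with side information at the decoder at rates below the rate distortion function,'' arXiv:1601.05650, 2016.
\bibitem{TakW} D. Takeuchi and S. Watanabe, ``Tight exponential strong converse for source coding problem with encoded side information,'' arXiv:2209.10275, 2022.
\bibitem{Wat} S. Watanabe, ``Tight exponential strong converses for lossy source coding with side-information and distributed function computation,'' arXiv:2504.16380, 2025.
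\bibitem{CHT} H.-C. Cheng, C. Hirche, and M. Tomamichel, ``The exact strong converse exponent for private communication over quantum channels,'' arXiv:2609.38144, 2026.
\bibitem{DK} G. Dueck and J. K\"orner, ``Reliability function of a discrete memoryless channel at rates above capacity,'' \emph{IEEE Trans. Inf. Theory}, vol. 25, no. 1, 1979.
\bibitem{Cuff} P. Cuff, ``Distributed channel synthesis,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, no. 11, 2013.
\bibitem{SCP} E. C. Song, P. Cuff, and H. V. Poor, ``The likelihood encoder for lossy compression,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, no. 4, 2016.
\bibitem{Cohen} J. E. Cohen, Y. Iwasa, Gh. Rautu, M. B. Ruskai, E. Seneta, and Gh. Zbaganu, ``Relative entropy under mappings by stochastic matrices,'' \emph{Linear Algebra Appl.}, vol. 179, 1993.
\bibitem{CK} I. Csisz\'ar and J. K\"orner, \emph{Information Theory: Coding Theorems for Discrete Memoryless Systems}, 2nd ed. Cambridge Univ. Press, 2011.
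\end{thebibliography}

\end{document}
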